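\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\newtheorem{asump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\begin{document}
\title{The inverse problem for the U-Lagrangian of a prox-regular function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The U-Lagrangians of convex functions are the convex functions that are differentiable at the origin. We ask which functions $\ell$ are U-Lagrangians of prox-regular functions. We show that they satisfy the inequality defining prox-regularity up to an error of order $(|\ell(u)|+|u|^2)^2$. This condition is sufficient if V may be a Hilbert space, and it is sufficient in finite dimensions once the outer exponent $2$ is replaced by any larger number. For functions of $m$ variables that are smooth up to a fourth-order error we give an exact description, with the optimal dimension $2m+1$ for V. For a semialgebraic function, in contrast, the U-Lagrangian of a generic subgradient is prox-regular.
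\end{abstract}

\noindent\textbf{Keywords} U-Lagrangian, UV-decomposition, Prox-regular functions, Marginal functions, Semialgebraic functions

\section{Introduction}

Minimizing a nonsmooth function $f$ over the subspace $\V$ in which it has a kink leaves a function on the complementary subspace $\U$. This is the U-Lagrangian of Lemar\'echal, Oustry and Sagastiz\'abal \cite{LOS}, which underlies the Newton steps of VU-algorithms \cite{MS}. For convex $f$ it is convex and differentiable at the origin. Nothing more can be said, since any such function $\ell$ is the U-Lagrangian of $\ell(u)+|v|$. Hare and Poliquin \cite{HP} treated prox-regular functions by adding a quadratic term before minimizing. Liu, Eberhard and Luo \cite{LEL} minimized over a small ball instead. They showed that the resulting function is strictly differentiable at the origin, and that it is prox-regular there if the $\V$-space minimizers are Lipschitz in $u$ \cite[Assumption 3 and Theorem 3]{LEL}. Later results also rest on additional hypotheses, such as tilt stability \cite{ELL} or $\mathcal C^2$ partial smoothness \cite{Liu}. For general value functions, Benko and Rockafellar \cite[Theorem 1.1]{BR} obtain weak convexity from a second-order condition called strong variational sufficiency.

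In this paper we make no additional hypothesis and ask which functions occur as U-Lagrangians in the sense of \cite{LEL}. We have not found this question in the literature. Subtract the affine part of the U-Lagrangian at the origin, call the result $\ell$, and put $\mu(u)=|\ell(u)|+|u|^2$. The answer is governed by the inequality
\begin{equation}\label{eq:P}
\ell(u')\ge \ell(u)+\ip{s,u'-u}-C\bigl(|u'-u|^2+\mu(u)^\gamma\bigr),\qquad s\in\partial_c\ell(u).
\end{equation}
Every U-Lagrangian satisfies \eqref{eq:P} with $\gamma=2$ (Theorem \ref{th:nec}). Conversely, $\gamma=2$ is sufficient if $\V$ may be a Hilbert space, and any $\gamma>2$ is sufficient with $\dim\V<\infty$ (Theorem \ref{th:suf}). In finite dimensions neither exponent can be improved (Example \ref{ex:max} and Theorem \ref{th:stair}), and our exact criterion there involves an auxiliary map (Proposition \ref{pr:crit}). It becomes explicit for functions $\ell=q+O(|u|^4)$ on $\R^m$ with $q\in\mathcal C^{1,1}$. Such a function is a U-Lagrangian exactly when it is Lipschitz and $\nabla\ell=\nabla q+O(|u|^2)$. One can then take $\dim\V=2m+1$, and in general no less (Theorems \ref{th:2m1} and \ref{th:2m}). In particular, away from the origin a U-Lagrangian can be as irregular as any Lipschitz function.

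For semialgebraic $f$ the picture is different. At any given point of prox-regularity, the U-Lagrangian of a generic subgradient is prox-regular (Theorem \ref{th:def}), although the Lipschitz hypothesis of \cite{LEL} may fail for every subgradient in the relative interior. This is not covered by the genericity theory of \cite{DIL}, which discards a null set of linear perturbations: when $\U\ne\{0\}$, the whole subdifferential at the given point is a null set.

Several ideas have earlier sources. The reduction to weakly convex functions comes from \cite{PR,Roc}. Inequality \eqref{eq:P} is a weighted relative of approximate convexity \cite{HU}. Our digit map is of the kind used in counterexamples to Sard's theorem since Whitney \cite{Whi}, and the failure in dimension exactly $2m$ is analogous to the endpoint theorem of Bates \cite{Bat}. Loss of smoothness under partial minimization of convex functions was studied by Kiselman \cite{Kis}.

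Our notation is as follows. The limiting and Clarke subdifferentials are $\partial$ and $\partial_c$. A closed ball in a space $E$ is $B_E(w,\epsilon)$, and $B$ alone is a sufficiently small closed ball about $0$ in $\U$. The letters $C$ and $c$ stand for positive constants that may change from line to line. Random vectors take finitely many values, and
\[
\Var X=\E|X-\E X|^2,\qquad J_\ell(X)=\ell(\E X)-\E\,\ell(X).
\]

\section{Preliminaries}

We first recall the definitions and reduce the problem to weakly convex functions.

\begin{definition}[13.27 of \cite{RW}]
An l.s.c.\ function $f\colon\R^n\to\R\cup\{+\infty\}$ is prox-regular at $\bar x$ for $\bar g\in\partial f(\bar x)$ if there are $\bar\epsilon,\rho>0$ such that
\begin{equation}\label{eq:prox}
f(x')\ge f(x)+\ip{z,x'-x}-\tfrac\rho2|x'-x|^2\qquad\text{for }|x'-\bar x|\le\bar\epsilon
\end{equation}
whenever $z\in\partial f(x)$, $|x-\bar x|<\bar\epsilon$, $|z-\bar g|<\bar\epsilon$ and $f(x)<f(\bar x)+\bar\epsilon$. It is prox-regular at $\bar x$ if this holds for every $\bar g\in\partial f(\bar x)$.
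\end{definition}

A finite continuous function $f$ on an open convex subset of a Hilbert space is \emph{$\rho$-weakly convex} if $f+\frac\rho2|\cdot|^2$ is convex, that is, if $J_f(X)\le\frac\rho2\Var X$ for all $X$. It is then locally Lipschitz, and $\partial f(x)$ consists of the $z$ for which the inequality in \eqref{eq:prox} holds for all $x'$. Thus weakly convex functions are prox-regular. Conversely, a function on $\R^n$ that is strictly differentiable and prox-regular at a point is weakly convex near it, because \eqref{eq:prox} then applies to all subgradients at all nearby points.

\begin{definition}[\cite{LEL}]
Let $\V$ be the subspace parallel to the affine hull of $\partial f(\bar x)$, let $\U=\V^\perp$, and let $\ri\partial f(\bar x)$ be the interior of $\partial f(\bar x)$ in that affine hull. For $\bar g\in\ri\partial f(\bar x)$ with $\V$-component $\bar g_v$, the U-Lagrangian is
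\[
L_\epsilon(u;\bar g_v)=\inf_{v\in B_\V(0,\epsilon)}\{f(\bar x+u+v)-\ip{\bar g_v,v}\},\qquad u\in\U,
\]
and $W(u;\bar g_v)$ is the set of minimizers.
\end{definition}

We always take $\epsilon$ small and $u$ near $0$. Translating $f$ and subtracting an affine function changes $L_\epsilon$ only by an affine function, so we may normalize as follows.

\begin{asump}\label{as:1}
The function $f$ is l.s.c.\ and prox-regular at $\bar x=0$ for $\bar g=0$, with $f(0)=0$ and $B_\V(0,\eta)\subset\partial f(0)\subset\V$ for some $\eta>0$. The dimension of $\U$ is $m\ge1$.
\end{asump}

If such an $f$ is $\rho$-weakly convex, then \eqref{eq:prox} with $x=0$ and $z=\eta v/|v|$ gives
\begin{equation}\label{eq:sharp}
f(u+v)\ge\tfrac\eta2|v|-\tfrac\rho2|u|^2\qquad\text{for }|v|\le\epsilon\le\eta/\rho .
\end{equation}

\begin{proposition}\label{pr:red}
Under Assumption \ref{as:1} there is a weakly convex $\hat f\colon\R^n\to\R$, satisfying Assumption \ref{as:1} with the same subspaces, such that the following hold for each small $\epsilon>0$ and all $(u,g)\in\U\times\V$ near $(0,0)$.

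(i) The functions $f$ and $\hat f$ have the same $L_\epsilon(u;g)$ and $W(u;g)$.

(ii) For each $v\in W(u;g)$ there is $s\in\U$ with $s+g\in\partial\hat f(u+v)$, and all such pairs $(v,s)$ tend to $0$ as $u\to0$, uniformly in $g$.

\noindent In particular, the germ of $L_\epsilon(\cdot\,;g)$ at $0$ does not depend on $\epsilon$.
\end{proposition}

\begin{proof}
Let $T$ be the set of pairs $(x,z)$ admitted in \eqref{eq:prox}, and let $\hat f(x')$ be the supremum over $T$ of the right-hand side of \eqref{eq:prox}. Then $\hat f$ is finite and $\rho$-weakly convex, and $\hat f(x')\le f(x')$ for $|x'|\le\bar\epsilon$. For $(x,z)\in T$ we have $\hat f(x)=f(x)$ and $z\in\partial\hat f(x)$.

Conversely, let $z\in\partial\hat f(x)$ with $(x,z)$ small. Put $w=x+z/(2\rho)$, and let $y$ minimize $f+\rho|\cdot-w|^2$ over $\{|y|\le\bar\epsilon\}$. Comparing with the value at $0$ and using $f(y)\ge-\frac\rho2|y|^2$, we get $|y|\le4|w|$ and $f(y)\le\rho|w|^2$. Hence $(y,2\rho(w-y))\in T$. Both $x$ and $y$ are now stationary for the strongly convex function $\hat f+\rho|\cdot-w|^2$. So $x=y$ and $(x,z)\in T$. It follows that the convex set $\partial\hat f(0)$ agrees with $\partial f(0)$ near $0$, and $\hat f$ satisfies Assumption \ref{as:1} with a possibly smaller $\eta$.

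Let $|g|\le\eta/4$, and let $v$ minimize $\hat f(u+v)-\ip{g,v}$ over $B_\V(0,\epsilon)$. By \eqref{eq:sharp}, $\frac\eta4|v|\le\hat f(u)+\frac\rho2|u|^2$, so $v\to0$ as $u\to0$. Thus $v$ is an interior minimizer, and the convex sum rule gives $s\in\U$ with $s+g\in\partial\hat f(u+v)$. The map $\partial\hat f$ is locally bounded with closed graph and $\partial\hat f(0)\subset\V$, so $s\to0$. For small $(u,g)$ we therefore have $(u+v,s+g)\in T$, and $f(u+v)=\hat f(u+v)$. Since $\hat f\le f$, the two problems have the same value and the same minimizers.
\end{proof}

\section{U-Lagrangian}

In this section we find the constraint that prox-regularity of $f$ puts on its U-Lagrangian. We identify $\U$ with $\R^m$.

\begin{definition}
For finite $p$, let $\LL_p$ be the set of germs at $0$ of the functions $\ell=L_\epsilon(\cdot\,;0)$, where $f$ satisfies Assumption \ref{as:1} with $\dim\V=p$. By Proposition \ref{pr:red}, $f$ may be taken weakly convex near $0$. We define $\LL_\infty$ in the same way, with $f$ weakly convex near $0$ and $\V$ a separable Hilbert space of infinite dimension.
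\end{definition}

Adding to $f$ the norm of further variables shows that $\LL_p\subset\LL_{p+1}\subset\LL_\infty$.

\begin{definition}
For $\gamma\ge2$, let $\PP_\gamma$ be the set of germs of Lipschitz functions $\ell$ with $\ell(u)=o(|u|)$ that satisfy \eqref{eq:P}, for some $C$ and all $u,u'$ near $0$.
\end{definition}

Let $\ell\in\PP_\gamma$. Taking $u=0$ in \eqref{eq:P} gives $\partial_c\ell(0)=\{0\}$. Hence $\ell$ is strictly differentiable at $0$ and $\ell(u)\ge-C|u|^2$.

\begin{theorem}\label{th:nec}
Let $\ell\in\LL_p$ with $p\le\infty$.

(i) $\ell\in\PP_2$.

(ii) There is a weakly convex $\phi$ with $0\le\ell-\phi\le C\mu^2$ near $0$.

(iii) If $p<\infty$, there is a map $\sigma\colon B\to\V$ such that
\begin{equation}\label{eq:crit}
|\sigma(u)|\le C\mu(u),\qquad J_\ell(X)\le C\bigl(\Var X+\Var\sigma(X)\bigr)
\end{equation}
for all $u\in B$ and all random vectors $X$ in $B$.
\end{theorem}

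\begin{proof}
(i) We may assume that $f$ is $\rho$-weakly convex and Lipschitz on the set involved, so $\ell$ is Lipschitz. The directional derivative of $f$ at $0$ is the support function of $\partial f(0)$, which vanishes on $\U$. With \eqref{eq:sharp} this gives $-\frac\rho2|u|^2\le\ell(u)\le f(u)=o(|u|)$.

Given $u,u'\in B$ and $\tau>0$, choose $v,v'$ that attain $\ell(u),\ell(u')$ up to $\tau$. By \eqref{eq:sharp},
\begin{equation}\label{eq:vsmall}
|v|\le C(\mu(u)+\tau),\qquad |v'|\le C(\mu(u')+\tau).
\end{equation}
Apply weak convexity to the segment from $u+v$ to $u'+v'$ and let $\tau\to0$. For $t\in[0,1]$ we obtain
\[
\ell(u+t(u'-u))\le(1-t)\ell(u)+t\ell(u')+Ct\bigl(|u'-u|^2+\mu(u)^2+\mu(u')^2\bigr).
\]
As $\mu$ is Lipschitz, the term $\mu(u')^2$ can be absorbed in the other two. If $\ell$ is differentiable at $u$, letting $t\to0$ gives \eqref{eq:P} with $s=\nabla\ell(u)$ and $\gamma=2$. Every Clarke subgradient is a convex combination of limits of gradients \cite[Theorem 2.5.1]{Cla}, so \eqref{eq:P} holds in general.

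(ii) Let $\phi(u')$ be the supremum of the right-hand side of \eqref{eq:P} over $u$ and $s$. It is weakly convex and at most $\ell(u')$. The choice $u=u'$ gives the other bound.

(iii) Choose $\sigma(u)\in W(u;0)$. The first bound is \eqref{eq:vsmall} with $\tau=0$. For the second,
\[
\ell(\E X)\le f\bigl(\E X+\E\sigma(X)\bigr)\le\E\,\ell(X)+\tfrac\rho2\bigl(\Var X+\Var\sigma(X)\bigr).\qedhere
\]
\end{proof}

\begin{example}\label{ex:max}
Let $f(u_1,u_2,v)=\max\{|v|,u_1^2\}+u_2v$, a maximum of three quadratics. Then $\partial f(0)=\{0\}\times[-1,1]$ and $\ell(u)=u_1^2(1-|u_2|)$. At $u=(t,0)$ take $s=(2t,t^2)\in\partial\ell(u)$ and $u'=(t,t^2/C)$. Then \eqref{eq:P} reads $t^4/C\le C\mu(u)^\gamma$, and $\mu(u)=2t^2$. So $\ell\notin\PP_\gamma$ for $\gamma>2$. In particular, $\ell$ is not prox-regular at $0$.
\end{example}

Even so, expansions of a U-Lagrangian can be differentiated just as in the convex case. Taking $q$ quadratic below, a second-order expansion of $\ell$ at $0$ always gives a first-order expansion of its subdifferential.

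\begin{corollary}\label{co:diff}
Let $\ell\in\LL_\infty$ and let $q$ be of class $\mathcal C^{1,1}$ near $0$. The following hold uniformly in $s\in\partial_c\ell(u)$.

(i) If $\ell-q=o(|u|^2)$, then $s-\nabla q(u)=o(|u|)$.

(ii) If $\ell-q=O(|u|^4)$, then $s-\nabla q(u)=O(|u|^2)$.
\end{corollary}

\begin{proof}
In both cases $q(0)=0$ and $\nabla q(0)=0$, so $\mu=O(|u|^2)$. For a unit vector $e$ and $0<t\le|u|$, inequality \eqref{eq:P} gives
\[
t\ip{s-\nabla q(u),e}\le|(\ell-q)(u+te)|+|(\ell-q)(u)|+C(t^2+|u|^4).
\]
For (i) take $t=\delta|u|$ with $\delta>0$ arbitrarily small. For (ii) take $t=|u|^2$.
\end{proof}

\section{Realization}

We now construct $f$ from $\ell$. The first step is a converse of Theorem \ref{th:nec}(iii). Together, the two statements characterize $\LL_p$ for each finite $p$.

\begin{proposition}\label{pr:crit}
Suppose $\ell(0)=0$ and $-C|u|^2\le\ell(u)=o(|u|)$, and let $\dim\V=p\le\infty$. If some map $\sigma\colon B\to\V$ satisfies \eqref{eq:crit}, then $\ell\in\LL_p$.
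\end{proposition}

\begin{proof}
Fix one constant $C\ge1$ for the hypotheses and put $\rho=2C+1$, so that $\ell(u)+\rho|u|^2\ge\mu(u)$. Shrink $B$ so that $\ell$ is bounded and $|\sigma|\le1/(2\rho)$ on $B$. For $u\in B$ and $v\in\V$ define
\[
F(u+v)=\inf_{\E X=u}\Bigl\{\E\bigl[\ell(X)+\rho|X|^2+\rho|\sigma(X)|^2\bigr]+|v-\E\sigma(X)|\Bigr\},
\]
where $X$ takes values in $B$. Mixing distributions shows that $F$ is convex. It is nonnegative, and the choice $X=u$ gives
\begin{equation}\label{eq:upper}
F(u+v)\le\ell(u)+\rho|u|^2+\rho|\sigma(u)|^2+|v-\sigma(u)|.
\end{equation}
So $F$ is locally bounded, hence continuous near $0$, and $f=F-\rho|\cdot|^2$ is weakly convex there. Also $f(0)=0$ and $\partial f(0)=\partial F(0)$.

Write $y=\E\sigma(X)$. The expression in braces is at least
\[
\E\mu(X)+|v-y|\ge|y|/C+|v-y|\ge|v|/C.
\]
Hence $B_\V(0,1/C)\subset\partial f(0)$. By \eqref{eq:upper}, $F(u)=o(|u|)$ on $\U$, so $\partial f(0)\subset\V$. Thus Assumption \ref{as:1} holds.

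By \eqref{eq:crit}, the same expression is also at least $\ell(u)+\rho|u|^2+\rho|y|^2+|v-y|$. If $|v|\le1/(2\rho)$, then
\[
\rho|v|^2-\rho|y|^2\le\rho(|v|+|y|)|v-y|\le|v-y|,
\]
and therefore $f(u+v)\ge\ell(u)$. Finally, $f(u+\sigma(u))\le\ell(u)$ by \eqref{eq:upper}. As $\sigma(u)\to0$, we get $L_\epsilon(u;0)=\ell(u)$ for small $\epsilon$ and $u$ near $0$.
\end{proof}

To verify the second bound in \eqref{eq:crit}, it suffices to show that
\begin{equation}\label{eq:anchor}
J_\ell(X)\le C\,\E\bigl(|X-a|^2+|\sigma(X)-\sigma(a)|^2\bigr)\qquad\text{for every }a\in B,
\end{equation}
because averaging over $a$ with the distribution of $X$ gives twice the variances. The next lemma bounds the left-hand side, and the two after it produce $\sigma$.

\begin{lemma}\label{le:gap}
Let $\ell\in\PP_\gamma$ and $\omega=\mu^{\gamma/2}$. Then for all $a\in B$ and all $X$ in $B$,
\[
J_\ell(X)\le C\,\E\bigl(|X-a|^2+\min\{|X-a|,\omega(a)^2\}\bigr).
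\]
\end{lemma}

\begin{proof}
Consider the convex function $e(u)=|u-a|^2+\omega(a)^2$. Since $\omega$ is Lipschitz, \eqref{eq:P} implies
\begin{equation}\label{eq:e}
\ell(u')\ge\ell(u)+\ip{s,u'-u}-C\bigl(e(u)+e(u')\bigr),\qquad s\in\partial_c\ell(u).
\end{equation}
For any $Y$ in $B$, take $u=\E Y$ and $u'=Y$ and average. This gives
\begin{equation}\label{eq:crude}
J_\ell(Y)\le C\,\E e(Y).
\end{equation}

Next fix $w\in B$, and put $\xi_t=a+t(w-a)$ and $\psi(t)=\ell(\xi_t)-(1-t)\ell(a)-t\ell(w)$. For almost every $t\in[0,1]$, the derivative of $\ell(\xi_t)$ equals $\ip{s,w-a}$ for some $s\in\partial_c\ell(\xi_t)$. Using \eqref{eq:e} with $u=\xi_t$ and $u'=w$, and noting that $e(\xi_t)\le e(w)$, we get $\psi(t)+(1-t)\psi'(t)\le Ce(w)$. In other words,
\[
\Bigl(\frac{\psi(t)}{1-t}\Bigr)'\le\frac{Ce(w)}{(1-t)^2}.
\]
Since $\psi(0)=0$, integration gives
\begin{equation}\label{eq:two}
\psi(t)\le Ct\,e(w).
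\end{equation}

Now let $\tilde X=a$ on the event $|X-a|\le\omega(a)^2$, and $\tilde X=X$ on its complement, whose probability we call $t$. As $\ell$ is Lipschitz, $J_\ell(X)\le J_\ell(\tilde X)+C\,\E|X-\tilde X|$. If $t=0$, then $J_\ell(\tilde X)=0$. Otherwise let $Y$ be $X$ conditioned on the complement and let $w=\E Y$. By \eqref{eq:crude} and \eqref{eq:two},
\[
J_\ell(\tilde X)=\psi(t)+tJ_\ell(Y)\le Ct\,\E e(Y)\le C\bigl(\E|X-a|^2+t\omega(a)^2\bigr).
\]
It remains to note that $\E|X-\tilde X|+t\omega(a)^2=\E\min\{|X-a|,\omega(a)^2\}$.
\end{proof}

\begin{lemma}\label{le:digit}
There is a map $\Gamma\colon\R^m\to\R^{2m+1}$ with $2\le|\Gamma|\le3$ such that
\[
|\Gamma(x)-\Gamma(x')|^2\ge c|x-x'|\qquad\text{whenever }|x-x'|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $N=4^m$ and $b=(2N)^2$. Then $b^m=N^{2m+1}$, so there is a bijection
\[
\kappa\colon\{0,1,\dots,b-1\}^m\to\{0,2,\dots,2N-2\}^{2m+1}.
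\]
Expand the coordinatewise fractional part of $x$ in base $b$ as $\sum_{k\ge1}d_kb^{-k}$, and put $\Gamma_0(x)=\sum_{k\ge1}\kappa(d_k)(2N)^{-k}$.

Let $0<|x-x'|\le\frac12$. The fractional parts of $x$ and $x'$ are at least $|x-x'|_\infty$ apart in the maximum norm. If their digits first differ at index $k$, then $|x-x'|_\infty\le b^{1-k}$, while
\[
|\Gamma_0(x)-\Gamma_0(x')|_\infty\ge2(2N)^{-k}-(2N-2)\sum_{j>k}(2N)^{-j}\ge b^{-k/2}.
\]
So $\Gamma_0$ satisfies the required inequality. It is bounded, and a dilation and a translation give $\Gamma$.
\end{proof}

\begin{lemma}\label{le:emb}
Let $\omega\colon B\to[0,\frac12]$ vanish exactly at $0$. For a map $\sigma$ write $D(u,a)=|u-a|^2+|\sigma(u)-\sigma(a)|^2$.

(i) There is $\sigma\colon B\to\R^{2m+1}$ with $|\sigma|\le C\omega$ and $\omega(a)|u-a|\le CD(u,a)$.

(ii) Let $m<k\le\infty$. There is a map $\sigma$ from $B$ to a Hilbert space of dimension $2m+1+k$ with $|\sigma|\le C\omega^{1-m/k}$ and $\min\{|u-a|,\omega(a)^2\}\le CD(u,a)$.
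\end{lemma}

\begin{proof}
Put $\sigma(0)=0$ and $r(0)=0$. For $u\ne0$, let $r=r(u)$ be the least integer power of $2$ with $r\ge\omega(u)$.

(i) Put $\sigma(u)=r\Gamma(u/r)$. Suppose $r(u)\ne r(a)$. The larger of the two numbers is at least twice the smaller, so $2\le|\Gamma|\le3$ gives
\begin{equation}\label{eq:shell}
|\sigma(u)-\sigma(a)|\ge\tfrac12\max\{r(u),r(a)\}\ge\tfrac12\omega(a).
\end{equation}
This implies the claim. Suppose next that $r(u)=r(a)=r>0$. If $|u-a|\le r/2$, then $|\sigma(u)-\sigma(a)|^2\ge cr|u-a|$ by Lemma \ref{le:digit}. Otherwise $r|u-a|\le2|u-a|^2$.

(ii) Give $u$ the label $\lambda(u)=\lfloor2\sqrt m\,u/r^2\rfloor\bmod r^{-1}$, computed coordinatewise. For each $r$ there are $r^{-m}$ labels. Represent them by points $\Lambda_r(\lambda)$ of a $k$-dimensional space, with mutual distances at least $1$ and norms at most $Cr^{-m/k}$. For this we use lattice points if $k<\infty$ and orthonormal vectors if $k=\infty$. Put
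\[
\sigma(u)=\bigl(r\Gamma(u/r^2),\;r\Lambda_r(\lambda(u))\bigr).
\]
If $r(u)\ne r(a)$, the first component gives \eqref{eq:shell} again. Let $r(u)=r(a)=r>0$. If $|u-a|\le r^2/2$, the first component gives $D(u,a)\ge c|u-a|$. If the labels differ, the second gives $D(u,a)\ge r^2$. In the remaining case the integer parts are distinct but congruent modulo $r^{-1}$, so
\[
|u-a|\ge(r^{-1}-1)\frac{r^2}{2\sqrt m}\ge\frac r{4\sqrt m},
\]
and $D(u,a)\ge cr^2$.
\end{proof}

\begin{theorem}\label{th:suf}
(i) $\LL_\infty=\PP_2$.

(ii) If $\gamma>2$ and $p\ge2m+1+m\gamma/(\gamma-2)$, then $\PP_\gamma\subset\LL_p$.
\end{theorem}

\begin{proof}
The inclusion $\LL_\infty\subset\PP_2$ is Theorem \ref{th:nec}(i). Let $\ell\in\PP_\gamma$. Apply Lemma \ref{le:emb}(ii) with $\omega=\mu^{\gamma/2}$, taking $k=\infty$ if $\gamma=2$ and $k=p-2m-1$ if $\gamma>2$. In both cases $\frac\gamma2(1-\frac mk)\ge1$, so $|\sigma|\le C\mu$. Lemma \ref{le:gap} gives \eqref{eq:anchor}, and Proposition \ref{pr:crit} applies.
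\end{proof}

For perturbations with a small gradient, a fixed dimension is enough.

\begin{theorem}\label{th:2m1}
(i) Let $\phi$ be weakly convex near $0$ with $\phi(u)=o(|u|)$. Let $h$ be Lipschitz near $0$, with $h(0)=0$ and $|\nabla h(u)|\le C|u|^2$ almost everywhere. Then $\phi+h\in\LL_{2m+1}$.

(ii) Let $\ell=q+O(|u|^4)$, where $q$ is of class $\mathcal C^{1,1}$ with $q(0)=0$ and $\nabla q(0)=0$. The following are equivalent:

\quad (a) $\ell\in\LL_\infty$;

\quad (b) near $0$, $\ell$ is Lipschitz and $|\nabla\ell(u)-\nabla q(u)|\le C|u|^2$ almost everywhere;

\quad (c) $\ell\in\LL_{2m+1}$.
\end{theorem}

\begin{proof}
(i) The function $\ell=\phi+h$ satisfies $-C|u|^2\le\ell(u)=o(|u|)$. For $u,a\in B$,
\[
|h(u)-h(a)|\le C(|a|+|u-a|)^2|u-a|\le C\bigl(|a|^2|u-a|+|u-a|^2\bigr).
\]
The last expression is convex in $u$, so
\[
J_h(X)\le|h(\E X)-h(a)|+\E|h(X)-h(a)|\le C\,\E\bigl(|a|^2|X-a|+|X-a|^2\bigr).
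\]
Also $J_\phi(X)\le C\Var X\le C\,\E|X-a|^2$. Lemma \ref{le:emb}(i) with $\omega(u)=|u|^2$ now yields \eqref{eq:anchor} and $|\sigma|\le C\mu$. Apply Proposition \ref{pr:crit}.

(ii) Theorem \ref{th:nec}(i) and Corollary \ref{co:diff}(ii) show that (a) implies (b). Part (i) with $\phi=q$ shows that (b) implies (c). Finally, $\LL_{2m+1}\subset\LL_\infty$.
\end{proof}

\begin{remark}
By (i), $|u|^3w(u)$ is a U-Lagrangian for every Lipschitz function $w$. For example, there is a $\mathcal C^1$ U-Lagrangian whose gradient is differentiable at no point $u\neq0$. This cannot happen for convex $f$, by Alexandrov's theorem.
\end{remark}

\section{Dimension of V}

We show that $2m+1$ is optimal in Theorem \ref{th:2m1}, and that no finite dimension can replace $\infty$ in Theorem \ref{th:suf}(i). Both proofs use \eqref{eq:crit} for random vectors with two values:
\begin{equation}\label{eq:pair}
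\ell(u+t(u'-u))-(1-t)\ell(u)-t\ell(u')\le Ct\bigl(|u-u'|^2+|\sigma(u)-\sigma(u')|^2\bigr).
\end{equation}

\begin{theorem}\label{th:2m}
For every $m$ there is a $\mathcal C^1$ function $\ell\in\LL_{2m+1}\setminus\LL_{2m}$ whose gradient is $O(|u|^k)$ for every $k$.
\end{theorem}

\begin{proof}
We build a Cantor set $Z\subset[0,1]$. At step $k\ge1$, remove from the middle of each of the $2^{k-1}$ remaining intervals an open gap of length $\delta_k=2^{-k-1}k^{-3/2}$. This is possible since the total length removed is $\frac14\sum k^{-3/2}<1$. The intervals left after step $k$ have length at most $2^{-k}$. We call a product of $m$ of them a cube of level $k$.

Fix a smooth $\beta\ge0$ with compact support in $]-\frac12,\frac12[$ and $\beta(0)=1$. Let $H_k=2^{-k}k^{-2}$. On a gap of step $k$ with midpoint $t_0$ put $\theta(t)=H_k\beta((t-t_0)/\delta_k)$, and put $\theta=0$ outside the gaps. The gaps are disjoint and $H_k/\delta_k\to0$, so $\theta\in\mathcal C^1$. Define $\ell(0)=0$ and
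\[
\ell(u)=e^{-1/|u|^2}\sum_{i=1}^m\theta(u_i).
\]
Its gradient is as stated, so $\ell\in\LL_{2m+1}$ by Theorem \ref{th:2m1}(i).

Suppose $\ell\in\LL_{2m}$, and let $\sigma\colon B\to\R^{2m}$ be the bounded map given by Theorem \ref{th:nec}(iii). Fix a cube $Q_0\subset B\setminus\{0\}$ of some level. All cubes below are contained in $Q_0$. Let $z,z'\in Z^m$ lie in the same cube of level $k-1$ but in different cubes of level $k$. At some point of the segment $[z,z']$, one coordinate is the midpoint of a gap of step $k$. There $\ell\ge cH_k$, whereas $\ell(z)=\ell(z')=0$. Since $|z-z'|^2\le m4^{1-k}$, inequality \eqref{eq:pair} gives, for all large $k$,
\begin{equation}\label{eq:sep}
|\sigma(z)-\sigma(z')|\ge2d_k,\qquad d_k=c_0\,2^{-k/2}/k,
\end{equation}
with a fixed $c_0>0$.

Let $O$ be the open unit ball of $\R^{2m}$. Put $A_Q(d)=\sigma(Z^m\cap Q)+dO$, a bounded open set, and
\[
a_k=\min\bigl\{\vol\bigl(A_Q(d_k)\bigr)^{1/(2m)}\colon Q\text{ has level }k\bigr\}.
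\]
A cube $Q$ of level $k$ contains $2^m$ cubes $Q'$ of level $k+1$. By \eqref{eq:sep}, the sets $A_{Q'}(d_{k+1})$ are disjoint. Hence $\vol(A_Q(d_{k+1}))^{1/(2m)}\ge\sqrt2\,a_{k+1}$. Moreover,
\[
A_Q(d_k)=A_Q(d_{k+1})+(d_k-d_{k+1})O.
\]
The Brunn--Minkowski inequality \cite{Gar} states that $\vol^{1/(2m)}$ is superadditive under sums of nonempty bounded open sets in $\R^{2m}$. It gives $a_k\ge\sqrt2\,a_{k+1}+c(d_k-d_{k+1})$. As $d_{k+1}\le d_k/\sqrt2$, we conclude that
\[
2^{k/2}a_k-2^{(k+1)/2}a_{k+1}\ge c/k
\]
for all large $k$. This is impossible, since the $a_k$ are finite and nonnegative and $\sum1/k$ diverges.
\end{proof}

\begin{theorem}\label{th:stair}
For every $m$ there is $\ell\in\PP_2$ that belongs to no $\LL_p$ with $p<\infty$.
\end{theorem}

\begin{proof}
We treat $m=1$. For larger $m$, regard the same function as a function of $u_1$ and run the last step on the first axis.

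Let $r_k=4^{-k}$. Let $\phi$ be the convex function that vanishes for $u\le0$ and interpolates $u^2$ affinely between consecutive points $r_k$. Its slope jumps by more than $r_k$ at $r_k$. For $1\le j\le k$ put
\[
d_{kj}=4^{-j}r_k^2,\qquad u_{kj}=r_k-d_{kj},\qquad s_{kj}=r_k^4/d_{kj}\le r_k .
\]
The intervals $I_{kj}={]r_k-2d_{kj},\,r_k-d_{kj}/2[}$ are disjoint and lie in $]r_{k+1},r_k[$. Let $h(u)=\int_0^u\beta$, where $\beta\geq0$ is a sum of continuous bumps, one compactly supported in each $I_{kj}$, with maximum $s_{kj}$ attained at $u_{kj}$. We take the bumps so narrow that $h(r_k)\le r_k^4/4$ for all $k$. Then $h$ is nondecreasing and of class $\mathcal C^1$, and $0\le h(u)\le Cu^4$. Put $\ell=\phi+h$, so that $u^2\le\mu(u)\le Cu^2$.

Let $s=s_0+\beta(u)$ with $s_0\in\partial\phi(u)$. Then
\[
\ell(u')-\ell(u)-s(u'-u)\ge\bigl[\phi(u')-\phi(u)-s_0(u'-u)\bigr]-h(u)-\beta(u)(u'-u).
\]
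If $\beta(u)=0$, the right-hand side is at least $-Cu^4$. If $u\in I_{kj}$, the bracket is at least $r_k(u'-r_k)_+$, while $\beta(u)(u'-u)\le2r_k^4+r_k(u'-r_k)_+$. So the right-hand side is again at least $-Cu^4$, and $\ell\in\PP_2$.

Suppose $\ell\in\LL_p$ with $p<\infty$. Take $k$ large, $i<j\le k$, $u=u_{ki}$ and $u'=u_{kj}$ in \eqref{eq:pair}. Divide by $t$ and let $t\to0$. Since $\phi$ is affine between $u$ and $u'$, we get
\[
C\bigl(16^{-i}r_k^4+|\sigma(u)-\sigma(u')|^2\bigr)\ge s_{ki}(d_{ki}-d_{kj})-h(r_k)\ge\tfrac12r_k^4 .
\]
Hence there is $i_0$, independent of $k$, such that the points $\sigma(u_{ki})/r_k^2$ with $i_0\le i\le k$ have mutual distances at least $c$. By \eqref{eq:crit} they lie in a fixed ball of $\R^p$. This is impossible for large $k$.
\end{proof}

Together with Example \ref{ex:max}, we have proved that for $m\ge2$
\[
\bigcup_{\gamma>2}\PP_\gamma\subsetneq\bigcup_{p<\infty}\LL_p\subsetneq\LL_\infty=\PP_2 .
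\]

\section{Definable functions}

In this section, definable means definable in a fixed o-minimal expansion of the real field \cite{DM}. Semialgebraic functions are the basic example. We use the following form of the stratification theorem \cite[4.8]{DM}. Given a closed definable set $A'$ and a definable subset $A$, one can partition $A'$ into finitely many definable $\mathcal C^1$ manifolds, called strata, so that $A$ is a union of strata and Whitney's condition (a) holds. This condition says that if points $y_k$ of a stratum $S'$ converge to a point $y$ of another stratum $S$, then every limit of the tangent spaces $T_{y_k}S'$ contains $T_yS$.

\begin{theorem}\label{th:def}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be l.s.c., definable and prox-regular at $\bar x$, with $0<\dim\V<n$. For every $\bar g\in\ri\partial f(\bar x)$ outside a definable set of dimension less than $\dim\V$, and every small $\epsilon>0$, the following hold near $u=0$.

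(i) $L_\epsilon(\cdot\,;\bar g_v)$ is weakly convex, and hence prox-regular.

(ii) $W(\cdot\,;\bar g_v)$ is single-valued and H\"older continuous with exponent $\frac12$.
\end{theorem}

\begin{proof}
The conclusion is a first-order condition on $\bar g$, so the exceptional set is definable. It therefore suffices to show that this set has measure zero in the affine hull of $\partial f(\bar x)$, and this can be done locally. So we adopt Assumption \ref{as:1} and let $g$ range over a small open ball $G\subset\partial f(0)$ about $0$ in $\V$. The function $\hat f$ of Proposition \ref{pr:red} is definable by its construction. Replacing $f$ by a small multiple of $\hat f$, we may assume that $f$ is finite and $\frac12$-weakly convex.

Let $P$ be the proximal map of $f$, so that
\[
P(z)=x\iff z-x\in\partial f(x).
\]
It is the gradient of the conjugate of the strongly convex function $f+\frac12|\cdot|^2$. Hence $P$ is Lipschitz, and $\nabla P$ is symmetric and positive semidefinite almost everywhere. It is definable and vanishes on $G$.

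Stratify the graph of $P$ so that $G\times\{0\}$ is a union of strata. For almost every $g\in G$, the point $(g,0)$ lies in a stratum of dimension $\dim\V$, whose tangent space is $\V\times\{0\}$. Fix such a $g$. For almost every $z\in\R^n$, the map $P$ is differentiable at $z$ and $(z,P(z))$ lies in a stratum of dimension $n$. The tangent space there is the graph of $\nabla P(z)$. These matrices are bounded, so condition (a) shows that their restrictions to $\V$ tend to $0$ as $z\to g$. Thus there is a ball $O\subset\R^n$ about $g$ in which, almost everywhere,
\begin{equation}\label{eq:small}
\ip{e,\nabla P(z)e}\le\tfrac12\qquad\text{for all unit vectors }e\in\V .
\end{equation}

For $z,z'\in O$ write $\Delta z=z'-z$ and $\Delta x=P(z')-P(z)=\Delta u+\Delta v$, with $\Delta u\in\U$ and $\Delta v\in\V$. For almost every pair, $\Delta x=A\Delta z$, where $A$ is the average of $\nabla P$ on the segment $[z,z']$. This matrix is symmetric, positive semidefinite and satisfies \eqref{eq:small}. By the Cauchy--Schwarz inequality for $A$,
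\[
\ip{e,\Delta x}^2\le\ip{e,Ae}\ip{\Delta z,A\Delta z}\le\tfrac12\ip{\Delta z,\Delta x}
\]
for every unit vector $e\in\V$. By continuity, it follows that
\begin{equation}\label{eq:coco}
|\Delta v|^2\le\tfrac12\ip{\Delta z,\Delta x}\qquad\text{for all }z,z'\in O.
\end{equation}

Now let $v\in W(u;g)$, and let $s\in\U$ satisfy $s+g\in\partial f(u+v)$. Then $P(z)=u+v$ for $z=u+v+s+g$, and $z\in O$ for small $u$ by Proposition \ref{pr:red}(ii). For two such triples $(u,v,s)$ we have $\Delta z=\Delta x+\Delta s$, and \eqref{eq:coco} becomes
\begin{equation}\label{eq:mono}
|\Delta v|^2\le|\Delta u|^2+\ip{\Delta s,\Delta u}.
\end{equation}
Since $s$ is bounded, this proves (ii).

The function $L=L_\epsilon(\cdot\,;g)$ is Lipschitz. Suppose it is differentiable at $u$, and let $v\in W(u;g)$. Near $u+v$ we have $f(u'+v')\ge L(u')+\ip{g,v'}$, with equality at $u+v$. So we may take $s=\nabla L(u)$. By \eqref{eq:mono}, the almost everywhere defined gradient of $L+\frac12|\cdot|^2$ is monotone near $0$. This function is therefore convex on almost every segment near $0$, and by continuity on all of them. This proves (i).
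\end{proof}

\begin{remark}
Inequality \eqref{eq:coco} expresses strong monotonicity of $\partial f$ in the $\V$-directions, up to a quadratic term in $u$. A condition of this type is assumed in \cite{BR}, and the last step of our proof parallels the conclusion drawn there. Here it follows from definability.
\end{remark}

Example \ref{ex:max} shows that the exceptional set can be nonempty. In the next two examples $f$ is weakly convex near $0$ and $\partial f(0)=\{0\}\times[-1,1]$. The first shows that definability cannot be dropped. The second shows that Theorem \ref{th:def} cannot be deduced from \cite[Theorem 3]{LEL}.

\begin{example}
Let $\psi\colon[-1,1]\to[1,2]$ be concave and Lipschitz, with a dense set of kinks, and let
\[
f(u,v)=uv+\max_{|y|\le1}\{yv+u^2\psi(y)\}.
\]
The maximum is a convex function of $(u,v)$ lying between $|v|$ and $|v|+2u^2$. As a function of $v$, it is the conjugate of $-u^2\psi$. Biconjugation gives $L_\epsilon(u;g)=u^2\psi(g-u)$ for $|g|<1$ and small $u$, with minimizers of size $O(u^2)$. This function has concave kinks arbitrarily near $0$. So it is not prox-regular at $0$ for any $g\in{]-1,1[}$.
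\end{example}

\begin{example}
Consider the semialgebraic function
\[
f(u_1,u_2,v)=\sqrt{v^2+u_1^4}+|u_1u_2-u_1^2v|.
\]
Fix $g\in{]-1,1[}$. For $u=(t,t^3b)$ and $v=t^2y$, with $t>0$ small,
\[
f(u_1,u_2,v)-gv=t^2\Bigl(\sqrt{1+y^2}-gy+t^2|b-y|\Bigr).
\]
The unique minimizer is $y=b$ whenever $|b/\sqrt{1+b^2}-g|\le t^2$. Hence $W(u;g)=\{u_2/t\}$ on a nondegenerate segment, parallel to the $u_2$-axis, that tends to $0$ with $t$. So $W(\cdot\,;g)$ is not Lipschitz near $0$ for any $g\in{]-1,1[}$.
\end{example}

\end{document}
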